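# Achieving No Policy Regret Whenever Any Allocation Schedule Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating loans, funding or education changes the communities that receive them. Rested bandits capture this effect by letting the reward of an arm depend on how often it has been pulled. Known guarantees of sub-linear policy regret restrict the reward curves, for instance to monotone or single-peaked ones. We remove these restrictions. We give one deterministic algorithm, with no parameters and no knowledge of the horizon, that has the following property for *arbitrary* bounded reward sequences. If any schedule of pulls has sub-linear policy regret, even a schedule chosen with full knowledge of the rewards, then so does the algorithm, outside a set of horizons of logarithmic density zero. We characterize the instances on which this happens, show that the exceptional set is unavoidable, and prove nearly matching finite-time bounds. The guarantee extends to any observation noise that obeys the law of large numbers.

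## 1 Introduction

Automated decisions about credit, schooling and public spending alter the people they concern. Consider a city that funds one of its communities in each period. What a community achieves with its next grant depends on how many grants it has already received, and the city learns this only by making them. Lindner, Heidari and Krause [16] argue that such a city should be judged by its *policy regret*: its shortfall against the best allocation it could have made, with all effects on future rewards included. They give an algorithm with sub-linear policy regret for reward curves that rise concavely and then decline for good.

The city may have no grounds for trusting this shape, or any other. A community can stagnate, decline and recover many times. Lindner et al. name this as the limitation of their model, and they leave richer dynamics and arbitrary noise to future work.

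We ask how far this program can go. A city that does not know when it will be evaluated carries out a single sequence of allocations. If a planner who knows every reward curve cannot find a sequence that is nearly optimal in the long run, then no learner can. *Is this the only obstacle?* There is reason for doubt. An arm may reveal its worth only after a number of pulls comparable to the horizon, and such surprises can recur forever.

We show that it is the only obstacle, apart from a negligible set of horizons. Surprises that are frequent enough to defeat a learner also make different horizons demand incompatible allocations, which defeats the planner as well.

**Technical findings.** We study rested bandits with arbitrary rewards in $[0,1]$ (Section 2) and introduce the *Debt Relief* algorithm, DR (Section 3).

- DR has sub-linear policy regret at almost all horizons on every instance on which some schedule does. We characterize these instances by a counting condition (Theorem 1).
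- When round $t$ has weight $1/t$, the core of DR trails the best single arm by at most $1+\frac12+\dots+\frac1{N-1}$ on every $N$-armed instance. This is the exact minimax value for deterministic algorithms (Theorem 2).
- The exceptional horizons cannot be removed, and our convergence rate is nearly optimal, even for randomized learners that know the horizon (Theorem 4).
- The guarantee survives all noise whose running average vanishes (Section 4). On single-peaked bandits it holds with no exceptional horizons. For multi-peaked curves, the threshold for learnability is logarithmically many peaks (Section 5).

**Broader implications.** Knowledge of how communities evolve can speed up learning. For a decision-maker without a fixed horizon, however, it does not enlarge the set of instances on which policy regret vanishes at almost all horizons. DR never forecasts a community's potential. It records shortfalls and gradually forgives them.

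### 1.1 Related Work

Arora, Dekel and Tewari [1] showed that sub-linear policy regret is impossible against general adaptive adversaries. Positive results therefore add structure, such as bounded memory [1, 17], decreasing rewards [12, 14, 22], or increasing concave rewards [10, 12, 18]. Closest to our work are Heidari, Kearns and Roth [12] and Lindner et al. [16], who give asymptotic guarantees for each fixed instance of a known shape, with a known horizon.

At any fixed horizon, the worst-case regret is linear even for increasing concave rewards [10, 19]. This has motivated the study of competitive ratios for that class [4, 19], where Li [15] recently determined the optimal randomized ratio $\Theta(\sqrt N+N/T)$. These lower bounds choose a new instance for each horizon. Our question concerns how many horizons one instance can make hard.

Several papers treat more general dynamics. Cortes et al. [5] use a weaker notion of regret. De Farias and Megiddo [7] compare long-run average rewards with those of given experts. Ryabko and Hutter [21] learn countable classes of value-stable environments. We compare with the optimal allocation for each horizon, fix no class, and do not require averages to converge.

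The goal of learning whenever learning is possible is Hanneke's *optimistically universal learning* [11], which Blanchard, Hanneke and Jaillet [3] brought to contextual bandits. There, actions do not change future rewards. We are not aware of an earlier result of this type for policy regret in rested bandits. Appendix A credits the techniques we build on.

## 2 The Unrestricted Rested Bandit Setting

An *instance* consists of $N\ge2$ arbitrary functions $f_i:\{1,2,\dots\}\to[0,1]$. The $n$-th pull of arm $i$ yields $f_i(n)$, which is observed exactly until Section 4. Let $F_i(n)=\sum_{m\le n}f_i(m)$.

A *schedule* $\pi$ is an infinite sequence of arms. If it pulls arm $i$ exactly $n_i(T)$ times in the first $T$ rounds, its reward is $r_T(\pi)=\sum_iF_i(n_i(T))$. As in [16], its policy regret is
$$R_T(\pi)=V(T)-r_T(\pi),\qquad V(T)=\max_{n_1+\dots+n_N=T}\ \sum_iF_i(n_i).$$
Throughout, intervals are sets of integers, and $C,c>0$ denote absolute constants that may change from line to line.

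A mistake that matters at horizon $T$ also matters at nearby multiples of $T$, so we measure sets of horizons on a logarithmic scale. A set $B$ has *logarithmic density zero* if $\sum_{T\in B,\,T<H}1/T=o(\ln H)$.

**Definition 1.** A schedule has *sub-linear policy regret at almost all horizons* if $R_T/T\to0$ as $T\to\infty$ outside a set of logarithmic density zero.

For finite-time statements, let $w_T=\frac1{T(T+1)}$ and define
$$Q_H(\pi)=\sum_{1\le T<H}w_TR_T(\pi),\qquad \rho_H(\pi)=\frac{Q_H(\pi)}{\ln H},\qquad \rho_H^*=\min_\pi\rho_H(\pi).$$
Thus $\rho_H\in[0,1]$ is the per-step regret averaged over the scales below $H$. Definition 1 is equivalent to $\rho_H(\pi)\to0$ (Appendix B.3). The value $\rho^*_H$ is the best that a planner who knows the instance and $H$ can achieve with one schedule. If any horizon-unaware algorithm has expected regret $o(T)$ on an instance, then $\rho_H^*\to0$ on that instance.

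**Definition 2 (Era).** An interval $I$ of horizons is an *era* if some arm $i$ satisfies
$$V(T)-F_i(T)\le 5N\min I\qquad\text{for all }T\in I.$$
Let $\kappa_H$ be the least number of eras that partition $[1,H)$.

During a long era, a single arm is optimal up to a start-up cost. Every interval $[A,2A)$ is an era, as is every subinterval of an era. Hence $\kappa_H\le\lceil\log_2H\rceil$ for every instance.

## 3 DR: A Universal No-Policy-Regret Algorithm

Each arm carries a *debt* $d_i\in[0,1]$. A regular round has two steps:

1. Pull a debt-free arm. If it pays $x$, its debt becomes $1-x$.
2. Forgive all debts, in proportion to the arms' numbers of pulls, until some arm is debt-free.

Forced rounds keep any arm from falling too far behind. Once every arm has been pulled $m$ times, the algorithm knows its own regret at every horizon below $m$. It can therefore compute
$$a_m=\frac{1+Q_m(\mathrm{DR})}{1+\ln m}\in(0,1],\qquad \theta_m=\frac{8Nm}{a_m^2}\qquad(m\ge1).$$
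We set $\theta_0=0$. The number $\theta_m$ is the deadline for the next pull of the least-pulled arms. A smaller past regret leads to less exploration.

**Algorithm 1: Debt Relief (DR).** Ties are broken by index.

```
n_i ← 0 and d_i ← 0 for every arm i
for t = 1, 2, ...
    m ← min_i n_i
    if t ≥ θ_m then                            ▷ forced round
        pull an arm i with n_i = m;  n_i ← n_i + 1
    else                                       ▷ regular round
        pull an arm i with d_i = 0 and observe its reward x
        n_i ← n_i + 1;  d_i ← 1 − x
        δ ← min_j d_j / n_j                    ▷ with 0/0 = 0
        d_j ← d_j − δ·n_j for every arm j
```

We write $\mathrm{DR}_0$ for the variant in which every round is regular.

### 3.1 Regret Analysis

We now state the main result. Complete proofs of all statements are in Appendix B. With $1/0=\infty$, let
$$\Lambda_H=\ln\ln\max\{16,\ \min\{H,\,1/\rho_H^*\}\}.$$

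**Theorem 1.** *For every instance, the following are equivalent:*

*(a)* $\rho_H^*\to0$;

*(b)* $\kappa_H=o(\ln H)$;

*(c) DR has sub-linear policy regret at almost all horizons.*

*Moreover, for every instance and every $H\ge2$,*
$$\rho_H(\mathrm{DR})\le C\,\frac{\ln(N\Lambda_H)}{\Lambda_H}.$$

The proof has an algorithmic part and a structural part. The algorithmic part rests on the fact that, under harmonic weights, arbitrary reward curves are no harder than constant ones.

**Theorem 2.** *Let $x_t$ be the reward of $\mathrm{DR}_0$ in round $t$. For every instance, every arm $i$ and every $H$,*
$$\sum_{t=1}^H\frac{f_i(t)-x_t}{t}\le\sum_{k=1}^{N-1}\frac1k .$$
*For $H\ge N-1$, no deterministic algorithm has a smaller bound, even on constant reward functions. If $1/t$ is replaced by nonincreasing positive weights $v_t$ with $\sup_t tv_t=\infty$, no algorithm has a bound that is independent of $H$ and the instance.*

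The benchmark $f_i(t)$ is the reward that round $t$ would have produced had arm $i$ received *every* pull. With forced rounds, a similar bound holds on every interval of horizons, so DR pays only a small price per era.

The structural part shows that a good schedule can exist only if there are few eras.

**Theorem 3.** *For every instance and every $H\ge2$, we have $\kappa_H\le C\ln H/\Lambda_H$.*

The idea is an exchange argument. Suppose a nearly optimal schedule is about to collect a high-paying stretch of rewards from one arm. Then the most recent stretch on each other arm must have paid about as much, since those pulls could have been moved. High-paying stretches therefore propagate backward in time, and tracing one back identifies the arms that lead the eras. The trace is accurate unless the best available rate drops from one scale to the next. As rewards are bounded, such drops are rare.

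### 3.2 Lower Bounds

Call an instance *perfect* if some schedule has $R_T=0$ for all $T$. In the next theorem, algorithms may be randomized and may use a different policy for each horizon, and $R_T$ denotes expected regret. Let
$$W_H=\sum_i\sum_{n<H}|f_i(n+1)-f_i(n)|$$
be the total variation of the reward curves.

**Theorem 4.** *There are absolute constants $c,H_0>0$ such that the following hold for every $N\ge2$ and every algorithm.*

*(i) On some perfect instance, $\limsup_TR_T/T\ge1/16$.*

*(ii) For every $H\ge\max\{H_0,e^N\}$, some perfect instance has $\rho_H\ge c\ln N/\ln\ln H$.*

*(iii) For every $\gamma>0$, some instance with $W_H\le2+\gamma\ln H$ for all $H$ has $\limsup_H\rho_H>0$.*

By (i), "almost all" cannot be replaced by "all" in Theorem 1. On perfect instances, $\Lambda_H=\ln\ln H$ for $H\ge16$. So (ii) matches Theorem 1 up to a constant when $\ln\ln H\le N\le\ln H$, and up to a factor $O(\ln\ln\ln H)$ for smaller $N$.

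## 4 A Carry Rule to Handle Noise

Suppose that the $n$-th pull of arm $i$ reveals $\hat f_i(n)=f_i(n)+\xi_i(n)$, where the noise is real-valued and may depend on the entire history. Clipping each observation to $[0,1]$ would introduce bias. We instead carry the clipped amount forward, and give DR the value
$$\tilde f_i(n)=\text{the point of }[0,1]\text{ nearest to }\sum_{m\le n}\hat f_i(m)-\sum_{m<n}\tilde f_i(m).$$
Regret is still measured with the true rewards $f_i$.

**Theorem 5.** *Consider any run in which $\frac1n\sum_{m\le n}\xi_i(m)\to0$ for every arm. DR with the carry rule has sub-linear policy regret at almost all horizons if and only if the true instance has $\rho_H^*\to0$.*

The hypothesis holds almost surely for i.i.d. or stationary ergodic noise with mean zero, with no moment condition beyond the first. It also allows additional adversarial corruption of total size $o(n)$ in the first $n$ pulls of each arm. The algorithm needs no information about the noise.

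## 5 Examples

**Single-peaked bandits.** Single-peaked curves converge, so the next result gives DR the guarantee of [16]. It needs neither concavity, nor the horizon, nor exact observations.

**Proposition 1.** *If $F_i(n)/n$ converges for every arm, then $R_T(\mathrm{DR})/T\to0$ along all horizons. With the carry rule, this remains true under the noise of Theorem 5.*

**Multi-peaked bandits.** Curves may also rise and fall forever.

**Proposition 2.** *Let $W\ge W_H$ and $\omega=\min\{1,(1+W)/\ln H\}$. Then $\rho_H(\mathrm{DR})\le C\sqrt{\omega\ln(N/\omega)}$.*

A curve with $p$ peaks has variation at most $2p+2$. So DR succeeds whenever each arm has $o(\ln H)$ peaks in its first $H$ pulls. This threshold is sharp, since the instances in Theorem 4(iii) have at most $1+\gamma\ln H$ peaks. Taking $W=2N$ gives a bound that is uniform over all single-peaked instances, although each fixed horizon has linear worst-case regret.

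**Erratic bandits.** Small variation is not necessary. Let one unknown arm take arbitrary values in $[\frac12,1]$, and let the others be arbitrary sequences with running averages at most $\frac12$. Then $\kappa_H=1$ for every $H$.

## 6 Conclusion

We determined the rested bandits on which a decision-maker without a fixed horizon can achieve sub-linear policy regret at almost all horizons. One algorithm succeeds on all of them, with no model of the reward curves or the noise.

**Limitations.** The general rate is extremely slow. Theorem 4 shows that this is inherent, so algorithms for specific shapes remain useful. Our comparison is with single schedules: a horizon-aware algorithm can be hard-wired to be optimal on any one instance, and no learner can match all such algorithms. Finally, the model excludes spillovers between communities, and total reward is only one criterion for a fair allocation.

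**Future work.** Open questions include (1) removing the factor $\ln\Lambda_H$ between our bounds for fixed $N$, (2) combining universality with the best rates for particular shapes, and (3) allowing the pulls of one arm to affect the others.

## References

1. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
2. P. Auer, N. Cesa-Bianchi, C. Gentile. Adaptive and self-confident on-line learning algorithms. *JCSS*, 2002.
3. M. Blanchard, S. Hanneke, P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
4. A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. *ALT*, 2025.
5. C. Cortes, G. DeSalvo, V. Kuznetsov, M. Mohri, S. Yang. Discrepancy-based algorithms for non-stationary rested bandits. arXiv:1710.10657.
6. T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
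7. D. P. de Farias, N. Megiddo. Combining expert advice in reactive environments. *JACM*, 2006.
8. A. Drucker. High-confidence predictions under adversarial uncertainty. *ITCS*, 2012.
9. U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. *FOCS*, 2014.
10. M. Fiandri, A. M. Metelli, F. Trovò. Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446.
11. S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.
12. H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
13. M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
14. N. Levine, K. Crammer, S. Mannor. Rotting bandits. *NeurIPS*, 2017.
15. X. Li. Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595.
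16. D. Lindner, H. Heidari, A. Krause. Addressing the long-term impact of ML decisions via policy regret. *IJCAI*, 2021.
17. D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. *COLT*, 2022.
18. A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. *ICML*, 2022.
19. V. Patil, V. Nair, G. Ghalme, A. Khan. Mitigating disparity while maximizing reward: tight anytime guarantee for improving bandits. arXiv:2208.09254.
20. H. Robbins. Some aspects of the sequential design of experiments. *Bull. AMS*, 1952.
21. D. Ryabko, M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
22. J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. *AISTATS*, 2019.

## A More Details on Related Work

**Portfolios and tracking.** Theorem 2 is analogous to the classical fact that a buy-and-hold portfolio trails the best of $N$ stocks by at most $\ln N$ in log-wealth; see [6] for background. Here the pull counts act as wealth. Forced rounds play the role of the fixed-share update [13], and tuning them by past regret follows the idea of self-confident learning [2].

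**Forced exploration and noise.** For convergent averages, the sparse forced exploration of Robbins [20] already gives sub-linear regret. The purpose of Proposition 1 is to show that DR keeps this property. The carry rule is the error-diffusion idea from quantization.

**Arguments across scales.** Drucker [8] and Feige, Koren and Tennenholtz [9] exploit the fact that bounded sequences must be regular at some scale. Our proof of Theorem 3 has a pigeonhole step in that spirit. None of these results is used as a black box below.

## B Proofs of Theoretical Statements

For $1\le A<B$ and any sequence $(G_t)$, we use
$$\sum_{A\le T<B}Tw_T\le\ln\frac BA,\qquad \sum_{A\le T<B}w_T=\frac1A-\frac1B,\tag{1}$$
$$\sum_{t=A+1}^B\frac{G_t-G_{t-1}}t=\frac{G_B}B-\frac{G_A}A+\sum_{A\le T<B}w_TG_T.\tag{2}$$
The *defect* of arm $i$ on an interval $I$ is $\sum_{T\in I}w_T(V(T)-F_i(T))$. Its terms are nonnegative. By (1), the arm that witnesses an era starting at $A$ has defect at most
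$$\sum_{T\ge A}w_T\min\{T,5NA\}\le1+\ln(5N).\tag{3}$$

### B.1 Debt Accounting

Consider DR or $\mathrm{DR}_0$. Let $x_t$ be the reward in round $t$, and let $h_i(n)=1-f_i(n)$. After round $t$, let $X_t=\sum_id_i$ and $q_i(t)=d_i/n_i$, with $0/0=0$. Let $\delta_t\ge0$ be the value of $\delta$ in round $t$, with $\delta_t=0$ in forced rounds. Let $\Phi(A,B)$ be the sum of $1/t$ over the forced rounds $A<t\le B$.

Debts stay in $[0,1]$, and at least one debt is zero after every round. So the algorithm is well defined, and $0\le X_t\le\min\{t,N-1\}$.

**Lemma 1.** *For $0\le A<B$ and every arm $i$,*
$$\sum_{t=A+1}^B\frac{1-x_t}t\le\Phi(A,B)+\sum_{t=A+1}^B\delta_t+\sum_{t=A+1}^B\frac{X_t-X_{t-1}}t,\tag{4}$$
$$\sum_{t=A+1}^B\delta_t\le q_i(A)-q_i(B)+\sum_{n=n_i(A)+1}^{n_i(B)}\frac{h_i(n)}n.\tag{5}$$
*Equality holds in (5) if arm $i$ has no forced pull in these rounds.*

*Proof.* A regular round adds debt $1-x_t$ and forgives $\delta_t\sum_jn_j(t)=t\delta_t$. Hence $1-x_t=t\delta_t+X_t-X_{t-1}$. In a forced round, $X_t=X_{t-1}$ and $1-x_t\le1$. Dividing by $t$ and summing gives (4).

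In a regular round, $q_i$ first rises by $h_i(n)/n$ if this is the $n$-th pull of arm $i$. It then falls by $\delta_t$, whether or not $i$ was pulled. In a forced round, $q_i$ does not increase, and it is unchanged unless $i$ is pulled. Summing gives (5). ∎

**Proof of Theorem 2.** Apply Lemma 1 with $A=0$ and $B=H$. Since $\Phi=0$, $q_i(0)=0$ and $n_i(H)\le H$,
$$\sum_{t=1}^H\frac{f_i(t)-x_t}t\le\sum_{t=1}^H\frac{X_t-X_{t-1}}t=\frac{X_H}H+\sum_{T<H}w_TX_T .$$
The last expression increases with each $X_t$. Substituting $X_t=\min\{t,N-1\}$ in the middle expression gives the bound.

For optimality, run a deterministic algorithm for $N-1$ rounds on all-zero rewards. Some arm is not pulled. Giving that arm the constant reward $1$ forces regret at least $\sum_{k<N}1/k$.

For the last claim, let all rewards be zero, except that a random one of the first two arms pays $1$ after its first $S$ pulls. In $2S$ rounds on all-zero rewards, an algorithm pulls at most one arm more than $S$ times. So it earns nothing with probability at least $1/2$, and it never outperforms the good arm. Its expected weighted regret is at least $Sv_{2S}/2$, which is unbounded in $S$. ∎

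The rest of this subsection concerns DR. Its first $N$ rounds pull each arm once. Write $m(t)=\min_in_i(t)$.

**Lemma 2.** *For $N\le A<B$ and every arm $i$,*
$$\sum_{A\le T<B}w_T(F_i(T)-r_T)\le4+\ln\frac A{m(A)}+\Phi(A,B).$$

*Proof.* By (1) and (2), the last sum in (4) is at most $(N-1)/A\le1$. The right side of (5) is at most $1+\ln(A/m(A))+\sum_{n=A+1}^Bh_i(n)/n$. Hence
$$\sum_{t=A+1}^B\frac{f_i(t)-x_t}t\le2+\ln\frac A{m(A)}+\Phi(A,B).$$
Now apply (2) to $G_T=F_i(T)-r_T$, which satisfies $|G_T|\le T$. ∎

**Lemma 3.** *For $H>N$, we have $\Phi(N,H)\le(1+Q_H)/4$. For $t\ge N$, we have $t\le18N\,m(t)/a_{m(t)}^2$.*

*Proof.* Each value of $m$ accounts for at most $N$ forced rounds, all at times at least $\theta_m$. Let $Y=1+Q_H$. For $1\le m\le H$ we have $a_m\le\min\{1,Y/(1+\ln m)\}$. Comparing the sum with an integral in $v=1+\ln m$ gives
$$\Phi(N,H)\le\sum_{m=1}^{H}\frac{a_m^2}{8m}\le\frac18\Big(1+\int_1^\infty\min\{1,Y/v\}^2\,dv\Big)=\frac Y4 .$$

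For the second claim, let $m=m(t)$, let $1\le m'\le m$, and put $z=m/m'$. By (1), $Q_m\le Q_{m'}+\ln z$, so $1+Q_m\le(1+Q_{m'})(1+\ln z)$. Therefore
$$\theta_{m'}/\theta_m\le(1+\ln z)^2/z\le2 .$$
So every regular round up to time $t$ occurs before time $2\theta_m$. There are at most $N(m+1)\le2Nm$ forced rounds up to time $t$. Thus $t\le2\theta_m+2Nm\le18Nm/a_m^2$. ∎

**Lemma 4.** *Partition $[1,H)$ into $k$ intervals and assign an arm to each. Let $D$ be the sum of the defects. Then, for every $\eta\in(0,1]$,*
$$\rho_H(\mathrm{DR})\le\eta+\frac{4D+Ck\ln(N/\eta)}{\ln H}.$$

*Proof.* If $H\le N$, then $Q_H\le\ln N$ and we are done. Since $\rho_H\le a_H$, we may also assume $a_H>\eta$.

Let $Y=1+Q_H$. For $N\le t\le H$, let $g(t)=1+Q_{m(t)}\ge1$, which is nondecreasing in $t$. We have $a_{m(t)}\ge g(t)/(1+\ln H)\ge\eta g(t)/Y$, so Lemma 3 gives
$$\ln\frac t{m(t)}\le\ln\frac{18N}{\eta^2}+2\ln\frac Y{g(t)}.\tag{6}$$
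Let $A_0$ be the first $t\in[N,H]$ with $g(t)\ge Y/4$, or $A_0=H$ if there is none.

If $A_0>N$, put $t=A_0-1$. Using (1), (6) and $2\ln Y\le Y/4+3$, we get
$$1+Q_{A_0}\le g(t)+\ln\frac{A_0}{m(t)}\le\frac Y2+3+\ln\frac{36N}{\eta^2}.$$
The final bound also holds if $A_0=N$, because $Q_N\le\ln N$.

Now intersect the $k$ intervals with $[A_0,H)$. This does not increase their defects. Every nonempty intersection $[A,B)$ has $g(A)\ge Y/4$, so (6) gives $\ln(A/m(A))\le\ln(288N/\eta^2)$. Summing Lemma 2 over these intervals and applying Lemma 3,
$$Q_H-Q_{A_0}\le D+k\Big(4+\ln\frac{288N}{\eta^2}\Big)+\frac Y4 .$$
Adding the last two displays gives $Y/4\le D+Ck\ln(N/\eta)$. ∎

### B.2 Good Schedules Imply Few Eras

Fix any schedule, with counts $n_i(t)$, and a time $E$. Let $\varepsilon=\max_{t\le E}R_t$. We use two consequences of this definition.

*Exchange.* Let $t\le E$, $i\ne j$ and $0\le v\le n_i(t)$. Moving $v$ pulls from $i$ to $j$ gives another allocation of $t$ pulls. Hence
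$$F_i(n_i(t))-F_i(n_i(t)-v)\ge F_j(n_j(t)+v)-F_j(n_j(t))-\varepsilon.\tag{7}$$

*Concentration.* If every arm other than $j$ has at most $y$ pulls at time $t\le E$, then
$$V(T)-F_j(T)\le Ny+\varepsilon\qquad\text{for all }T\le t.\tag{8}$$

A *$u$-window* is a pair $(i,z)$ with $0\le z\le n_i(E)-u$. Its *reward* is $F_i(z+u)-F_i(z)$, and it *opens* at the first time $t\ge0$ with $n_i(t)=z$. Let $\tau(u)$ be the first time at which two arms have at least $u$ pulls each, or $\infty$ if there is none. The window is *late* if $\tau(u)\le E$ and $z\ge n_i(\tau(u))$.

Let $b(u)$ be the largest reward of a late $u$-window, divided by $u$. Set $b(u)=-1$ if there is no such window. For every integer $K\ge1$, a late $Ku$-window splits into $K$ late $u$-windows. Therefore
$$-1\le b(Ku)\le b(u)\le1.\tag{9}$$

**Lemma 5.** *Let $u\ge1$ and $K\ge2$ be integers with $U=Ku\le E$. If $\varepsilon E\le u^2$ and $b(u)-b(U)\le1/K$, then $[u,U)$ splits into at most four eras.*

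*Proof.* Note that $\varepsilon\le u$. Also, at any time up to and including $\tau(u)$, all arms but one have at most $u$ pulls.

If there is no late $u$-window, then all arms but one have fewer than $2u$ pulls at time $E$. By (8), $[u,U)$ is an era.

Otherwise, write $b=b(u)\in[0,1]$ and $s=\tau(u)$, so that $2u\le s\le E$.

*Step 1: an upper bound on rewards.* Let $0\le z\le z'\le n_i(E)$. Among the pulls $z+1,\dots,z'$ of arm $i$, at most $n_i(s)$ occur by time $s$. The others split into late $u$-windows and fewer than $u$ remaining pulls. Hence
$$F_i(z')-F_i(z)\le b(z'-z)+n_i(s)+u\le b(z'-z)+2s.\tag{10}$$
Summing the first inequality over the arms gives, for $T\le E$,
$$V(T)\le r_T+\varepsilon\le bT+s+Nu+u\le bT+(N+1)s.\tag{11}$$

*Step 2: tracing a high-paying window back.* Since $b(U)\ge b-1/K>-1$, some $U$-window has reward at least $bU-u$. Start from it and repeat the following operation. Suppose that the current window $(j,z)$ opens at time $t$, and that some $i\ne j$ has $n_i(t)\ge U$. Replace the window by the $U$-window $(i,n_i(t)-U)$.

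The new window opens no later than $t-U$. By (7), its reward is smaller by at most $\varepsilon$. So the process stops after at most $E/U$ steps, having lost at most $\varepsilon E/U\le u$.

We obtain a $U$-window $(j,z)$ with reward at least $bU-2u\ge bU-s$. It opens at a time $t$ at which all other arms have fewer than $U$ pulls. Applying (10) to its last $U-v$ pulls gives
$$F_j(z+v)-F_j(z)\ge bv-3s\qquad(0\le v\le U).\tag{12}$$
Let $i$ be the arm other than $j$ with the most pulls at time $t$, and let $y=n_i(t)$. Then $y<U$, $y\le t$ and $z\le t$. By (7) and (12) with $v=y$,
$$F_i(y)\ge by-4s.\tag{13}$$

*Step 3: the four eras.* Split the horizons $T\in[u,U)$ into the following ranges, some of which may be empty.

- $T\le s$. By (8) at time $s$, one arm is within $Nu+u$ of $V(T)$ throughout.
- $s<T\le y$. By (10) and (13), $F_i(T)\ge bT-6s$. So (11) gives $V(T)-F_i(T)\le(N+7)s$.
- $\max\{s,y\}<T\le t$. By (8) at time $t$, $V(T)-F_j(T)\le Ny+u$.
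- $T>\max\{s,t\}$. By (12) with $v=T-z$, $F_j(T)\ge bT-t-3s$. So (11) gives $V(T)-F_j(T)\le t+(N+4)s$.

As $N\ge2$, each bound is at most $5N$ times the smallest horizon in its range. ∎

**Proof of Theorem 3.** Let $M=\min\{H,1/\rho_H^*\}$ and $\Lambda=\Lambda_H$. If $M$ is below an absolute constant, the claim follows from $\kappa_H\le\lceil\log_2H\rceil$. So assume that $M$ is large, and set
$$K=\lfloor(\ln M)^{1/4}\rfloor,\qquad J=K^{K^2}.$$
Then $\Lambda=\ln\ln M$ and $\ln J\le\Lambda\sqrt{\ln M}$. For large $M$, it follows that
$$K\ge2,\qquad\ln K\ge\frac\Lambda5,\qquad\ln J\le\frac{\ln M}\Lambda\le\frac{\ln H}\Lambda,\qquad J^4\ln J\le\frac M\Lambda.\tag{14}$$

Fix a schedule attaining $\rho_H^*$. It has $Q_H\le(\ln H)/M$. Divide $[1,H)$ into the *epochs* $[J^p,J^{p+1})\cap[1,H)$ for $p\ge0$. Call epoch $p$ *good* if $p\ge2$, $J^{p+1}\le H$, and $R_t\le J^{p-1}$ for all $t\le J^{p+1}$.

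*Good epochs.* Take $E=J^{p+1}$ and $u_k=J^pK^k$ for $0\le k\le K^2$. Then $\varepsilon E\le J^{2p}\le u_k^2$. By (9), at most $2K$ indices $k$ have $b(u_k)-b(u_{k+1})>1/K$. For these indices, split $[u_k,u_{k+1})$ dyadically. For the others, apply Lemma 5. The epoch then needs at most $4K^2+2K\lceil\log_2K\rceil\le6K^2$ eras. There are at most $\ln H/(K^2\ln K)$ good epochs, so together they need at most $30\ln H/\Lambda$ eras.

*Other epochs.* At most three epochs have $p<2$ or $J^{p+1}>H$. Each remaining epoch has a time $t\le J^{p+1}$ with $R_t>g$, where $g=J^{p-1}$. In particular, $t>g$.

Since $V(T+1)\le V(T)+1$, regret grows by at most one per round. So the $\lfloor g/2\rfloor$ horizons just before $t$ all have $R_T\ge g/2$. They lie in $[J^{p-2},J^{p+1})$, and they contribute at least
$$\frac g4\cdot\frac g2\cdot J^{-2p-2}=\frac1{8J^4}$$
to $Q_H$. Each horizon is counted for at most three values of $p$. Hence at most $3+24J^4(\ln H)/M$ epochs are not good.

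Each of them splits into at most $\lceil\log_2J\rceil\le2\ln J$ eras. By (14), together they need at most $54\ln H/\Lambda$ eras. ∎

### B.3 The Main Theorem

We first check that Definition 1 is equivalent to $\rho_H\to0$, by the standard Koopman–von Neumann argument. Definition 1 implies $\rho_H\to0$ because $0\le R_T/T\le1$.

Conversely, if $\rho_H\to0$, each of the increasing sets $B_j=\{T:R_T>T/j\}$ has logarithmic density zero. Choose $H_1<H_2<\cdots$ such that $\sum_{T\in B_j,\,T<H}1/T\le(\ln H)/j$ for all $H\ge H_j$. Then $\bigcup_j\big(B_j\cap[H_j,H_{j+1})\big)$ has logarithmic density zero, and $R_T/T\to0$ outside it.

**Proof of Theorem 1.** Apply Lemma 4 to a partition into $\kappa_H$ eras. By (3), for every $\eta\in(0,1]$,
$$\rho_H(\mathrm{DR})\le\eta+C\,\frac{\kappa_H}{\ln H}\,\ln\frac N\eta.\tag{15}$$
Taking $\eta=1/\Lambda_H$ and applying Theorem 3 gives the finite-time bound.

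If (a) holds, then $\Lambda_H\to\infty$, and Theorem 3 gives (b). If (b) holds, then (15) gives $\limsup_H\rho_H(\mathrm{DR})\le\eta$ for every $\eta$, which is (c). Finally, (c) implies (a) because $\rho_H^*\le\rho_H(\mathrm{DR})$. ∎

### B.4 Lower Bounds

**Proof of Theorem 4.** Take integers $\lambda_k\ge N$ and levels $1\ge b_1\ge b_2\ge\dots\ge1/2$, to be specified below. Define
$$L_0=1,\qquad S_k=16L_{k-1},\qquad L_k=\lambda_kS_k .$$
Draw arms $\sigma_1,\sigma_2,\dots$ independently and uniformly. *Stage $k$* sets $f_{\sigma_k}(n)=b_k$ for $S_k<n\le L_k$. All other rewards are zero.

*Hard horizons.* Let $I_k=[\frac32S_k,(\lfloor N/2\rfloor+1)S_k]$, which lies in $(S_k,L_k]$. Fix $T\in I_k$, the algorithm's random seed, and $\sigma_1,\dots,\sigma_{k-1}$. Run the algorithm for $T$ rounds with all stages from $k$ on removed. It pulls at most $N/2$ arms more than $S_k$ times.

With probability at least $1/2$, the arm $\sigma_k$ is not among them. In that case the true run is identical and earns at most $L_{k-1}\le T/24$, while $V(T)\ge(T-S_k)/2\ge T/6$. Averaging over the instance,
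$$\mathbb E R_T\ge T/16\quad\text{for }T\in I_k,\qquad\text{and so}\qquad\sum_{T\in I_k}w_T\,\mathbb ER_T\ge c\ln N.\tag{16}$$

*Perfect instances.* Choose $\lambda_k=N(k+1)^2$, $b_1=1$ and $b_{k+1}=b_k(1-1/\lambda_k)$. Then $b_k\ge\prod_{j\ge2}(1-j^{-2})=1/2$. Consider the schedule whose $k$-th phase pulls $\sigma_k$ until that arm has $L_k$ pulls. A horizon $T$ in phase $k$ satisfies $T\le L_1+\dots+L_k<S_{k+1}$. At this horizon:

- Each further pull of $\sigma_k$ would pay at most $b_k$.
- Further pulls of any other arm, up to a count of $T$, would pay nothing.
- Any other arm that has been pulled has count $L_j$, where $j<k$ is its latest stage. For every $v\le L_j$, its last $v$ pulls paid at least $b_j(1-1/\lambda_j)v\ge b_kv$.

So no reallocation of the $T$ pulls increases the reward. Every realization of the instance is therefore perfect.

Part (i) follows from (16) and the reverse Fatou lemma, applied to $R_T/T\in[0,1]$.

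For (ii), let $k=\lfloor\ln H/(4\ln\ln H)\rfloor$. For large $H$ and $N\le\ln H$,
$$L_k\le(16N(k+1)^2)^k<(\ln H)^{4k}\le H .$$
Summing (16) over the first $k$ stages gives $\mathbb E\rho_H\ge c\ln N/\ln\ln H$.

For (iii), choose instead $b_k=1$ and $\lambda_k=\lambda$ for all $k$. Then $W_H\le2+2\ln H/\ln(16\lambda)$, which is at most $2+\gamma\ln H$ for large $\lambda$. By (16), $\liminf_H\mathbb E\rho_H\ge c\ln N/\ln(16\lambda)>0$. The reverse Fatou lemma again yields the instance. ∎

### B.5 Handling Noise

**Proof of Theorem 5.** All deadlines are finite, so every arm is pulled infinitely often. The run therefore defines an instance $\tilde f$, and it coincides with the noise-free run of DR on $\tilde f$.

Fix an arm $i$. Let $e_n=\tilde F_i(n)-F_i(n)$ and $\Xi_n=\sum_{m\le n}\xi_i(m)$. By the carry rule, $e_n$ is the point of the real interval
$$[\,e_{n-1}-f_i(n),\ e_{n-1}+1-f_i(n)\,]$$
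nearest to $\Xi_n$. This interval contains $e_{n-1}$, so $e_n$ lies between $e_{n-1}$ and $\Xi_n$. By induction,
$$|\tilde F_i(n)-F_i(n)|\le\max_{m\le n}|\Xi_m|=o(n).\tag{17}$$
Hence the regrets under $f$ and $\tilde f$ differ by $o(T)$, uniformly over schedules. Both $\rho_H^*$ and $\rho_H(\mathrm{DR})$ therefore change by $o(1)$. Now apply Theorem 1 to $\tilde f$. ∎

### B.6 Single-Peaked and Multi-Peaked Bandits

**Proof of Proposition 1.** By (17), it suffices to treat exact observations. Let $\beta_j=1-\lim_nF_j(n)/n$ and $\beta=\min_j\beta_j$. Call arm $j$ *optimal* if $\beta_j=\beta$. Every schedule satisfies
$$R_T=\sum_j(\beta_j-\beta)\,n_j(T)+o(T).\tag{18}$$
So we must show that $n_j(T)=o(T)$ for each suboptimal arm $j$.

Always pulling an optimal arm has sub-linear regret, so $\rho_H(\mathrm{DR})\to0$ by Theorem 1. This has two consequences.

- Call a time $A$ *settled* if some optimal arm $i$ has $n_i(A)\ge A/(2N)$. By (18), there are arbitrarily large settled times.
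- We have $a_m\to0$. A forced pull made by time $B$ on an arm with count $m\ge1$ satisfies $m\le a_m^2B/(8N)$. So the largest such count is $o(B)$.

Fix $0<\eta<1/(2N)$. Choose an integer $K\ge1/\eta$ such that $4NK^{\beta/\beta_j-1}\le\eta$ for every suboptimal $j$. We claim that if $A$ is settled and large enough, then $n_j(B)\le\eta B$ for all suboptimal $j$ and all $B\in[KA,K^2A]$.

This is immediate if $n_j(B)\le A$. Otherwise, pulls $A+1,\dots,n_j(B)$ of arm $j$ are regular and occur after round $A$. By (2), every arm $l$ satisfies
$$\sum_{n=x+1}^y\frac{h_l(n)}n=\beta_l\ln\frac yx+o(1)$$
as $x\to\infty$, uniformly for bounded $y/x\ge1$. Apply the equality case of (5) to arm $j$, starting from the time of its $A$-th pull. Apply (5) to the optimal arm $i$, starting from time $A$. As $A\to\infty$, we obtain
$$\beta_j\ln\frac{n_j(B)}A-o(1)\le\sum_{t=A+1}^B\delta_t\le\beta\ln\frac{2NB}A+o(1).$$
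For large $A$, this gives $n_j(B)/B\le4N(B/A)^{\beta/\beta_j-1}\le\eta$, as claimed.

In particular, $KA$ is settled. By induction, $n_j(B)\le\eta B$ for all $B\ge KA$. Since $\eta$ was arbitrary, the result follows. ∎

**Proof of Proposition 2.** Let $\eta=\sqrt{\omega\ln(N/\omega)}$. The claim is trivial unless $\omega\le1/2$ and $\eta\le1$, and in that case $\eta\ge\omega$.

Partition $[1,H)$ according to the value of $\lfloor W_n/\eta\rfloor$. This gives $k\le(1+W)/\eta$ intervals, on each of which every reward function varies by at most $\eta$. To the interval starting at $A$, assign an arm $i$ that maximizes $f_i(A)$. For $T$ in this interval,
$$V(T)\le NA+(f_i(A)+\eta)T,\qquad F_i(T)\ge(f_i(A)-\eta)T-A .$$
Hence $V(T)-F_i(T)\le\min\{T,5NA\}+2\eta T$. By (1) and (3), the total defect is at most $k(1+\ln(5N))+2\eta\ln H$. Lemma 4 now gives
$$\rho_H(\mathrm{DR})\le9\eta+C\,\frac{\omega\ln(N/\eta)}\eta\le C\eta .\qquad∎$$
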